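\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\PoA}{\mathit{PoA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tolling Unknown Polynomial Bottleneck Games in Heavy Traffic\\ with a Nearly Optimal Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a {\em polynomial bottleneck congestion game}, a resource with $x$ users has delay $x^M$ for a constant integer $M\ge1$. Each player pays the sum of the delays of its resources, and the social cost is the largest congestion. With $m$ resources, the worst price of anarchy is known to be $\Theta(m^{1/(M+1)})$. We ask how fast an operator can remove this inefficiency by trial and error. The operator knows neither the players nor their strategy sets. In each round it posts a nonnegative toll on every resource, and it sees only the congestions of some pure Nash equilibrium.

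Fix $\eps>0$, and let the traffic be heavy, meaning that the optimal congestion $C^*$ is at least a sufficiently large constant times $m$. We show that, up to logarithmic factors, $m^{1/(M+2)}$ rounds are necessary and sufficient to reach price of anarchy $1+\eps$. More generally, a target $\rho$ between $1+\eps$ and $m^{1/(M+1)}$ takes $(m/\rho^{M+1})^{1/(M+2)}$ rounds, up to logarithmic factors. Our operator is deterministic, and at any traffic level it guarantees price of anarchy $\rho+O((m/C^*)^{1/(M+1)})$. The lower bound holds even for randomized operators that may replace the delays by arbitrary nonzero polynomials of degree at most $M$ with nonnegative coefficients. The traffic threshold has the right order for small $\eps$: in some games with $C^*=\Theta(m)$, no tolls give price of anarchy below $9/8$.
\end{abstract}

\section{Introduction}
\label{section:intro}

In an atomic congestion game, each player selects a subset of $m$ shared resources from its own list of strategies. The congestion of a resource is the number of players that select it. The game is a {\em bottleneck} game when outcomes are judged by $C$, the largest congestion. In networks this quantity governs the time needed to deliver all packets \cite{LMR94} and the lifetime of battery-powered nodes \cite{BO07}. The {\em price of anarchy} ($\PoA$) \cite{KP99} compares the value of $C$ in the worst pure Nash equilibrium with its minimum $C^*$ over all states.

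Kannan, Busch and Vasilakos \cite{KBV10} studied players that minimize a sum of polynomial delays of degree $M$. They proved the tight bound $\PoA=\Theta(m^{1/(M+1)})$. Thus, for every fixed degree, selfish play can overload a resource by a polynomial factor. Exponential player costs do much better \cite{KB10}, but delays are often physical quantities that nobody can redesign.

What the operator of a system can do is add a fixed {\em toll} to each resource. If the players are infinitesimal and the whole game is known, suitable tolls enforce optimal congestion \cite{FJM04}. However, an operator seldom knows who the players are or which alternatives they have. It sees only the load on each resource. It must therefore post tolls, wait for the players to settle, measure the loads, and try again. Each such round is slow and disturbs the whole system, so the central question is how many rounds are needed.

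\subsection{Contributions}

We determine, up to logarithmic factors, the trade-off between the number of rounds and the price of anarchy in heavy traffic. Throughout, $M\geq1$ and $\eps>0$ are constants, and the target ratio satisfies $1+\eps\le\rho\le m^{1/(M+1)}$.

{\em Upper bound} (Theorem~\ref{thm:main}). A deterministic operator uses
\[
O\left(\Big(\frac{m}{\rho^{M+1}}\Big)^{\frac1{M+2}}\log m\,\log\log m\right)
\]
rounds and returns nonnegative tolls with
\[
\PoA\le\rho+O\left((m/C^*)^{\frac1{M+1}}\right).
\]
It needs no knowledge of the players, their strategy sets, or $C^*$. An adversary may choose the equilibrium observed in each round, and the guarantee covers every equilibrium under the final tolls. The delays may also be unknown, provided that they are degree-$M$ polynomials with nonnegative coefficients, leading coefficient at least $1$, and coefficient sum at most a known constant.

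{\em Lower bound} (Theorem~\ref{thm:rounds}). Every operator that does not know the strategy sets needs $\Omega((m/\rho^{M+1})^{1/(M+2)})-1$ rounds to reach ratio $\rho$, however heavy the traffic is. This remains true if the operator is randomized, if it may install any nonzero cost polynomials of degree at most $M$ with nonnegative coefficients, and if it is judged by the best equilibrium.

{\em Traffic threshold} (Theorem~\ref{thm:light}). The upper bound gives ratio $1+\eps$ once $C^*$ exceeds a large constant times $m$. For $\eps<1/8$ a condition of this order is necessary. There are games with $C^*=\Theta(m)$ in which all tolls, even those chosen with full information, leave $\PoA\ge9/8$.

In particular, for games with $C^*\ge m$, the best price of anarchy that can be guaranteed after $T\ge1$ rounds is
\[
\widetilde\Theta\left(1+\Big(\frac{m}{T^{M+2}}\Big)^{\frac1{M+1}}\right),
\]
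where $\widetilde\Theta$ hides powers of $\log m$. The bound of \cite{KBV10} is one end of this curve. At the other end, about $m^{1/3}$ rounds make linear games nearly optimal, and about $m^{1/6}$ rounds do so for quartic games. This is far fewer than the number of tolls that have to be set.

The upper bound uses two techniques, {\em anticipation} and {\em halving}. Anticipation is a multiplicative-weights rule in which the posted tolls already contain a prediction of their next update. Because congestions are nonnegative, the weights move only a short total distance, and so the predictions are accurate. This produces a good {\em average} of equilibria, which need not be an equilibrium itself. Halving repeats the process with toll budgets that shrink by a factor of two each time, until every equilibrium is close to such an average.

\subsection{Related Work}

Pure equilibria of congestion games exist by Rosenthal's potential argument \cite{R73}. Bottleneck routing games in which each player also pays its own bottleneck were studied in \cite{BO07,BM09}, exponential costs in \cite{KB10}, and polynomial costs in \cite{KBV10}. In all of these the costs are fixed in advance. Our first estimate, Lemma~\ref{lem:growth}(a), is the standard summation argument of \cite{AAE05,CK05}. Without tolls it yields the upper bound of \cite{KBV10}.

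Trial-and-error pricing that keeps link loads below thresholds has been proposed in transportation science, with proofs of convergence \cite{YXHM10}. Bhaskar, Ligett, Schulman and Swamy \cite{BLSS14} began the study of its query complexity. In their model the game is nonatomic, the network and demands are known, the delays are unknown, and a prescribed flow must be enforced. They give a polynomial bound in general. For linear delays they give a near-linear bound on series-parallel networks and $\widetilde O(m^2)$ for a single commodity, and they prove a lower bound of $\Omega(m)$. Roth, Ullman and Wu \cite{RUW16} induce target flows approximately, for more general delays, in polynomially many rounds. Cui, Fazel and Du \cite{CFD24} learn taxes for the total cost, and Jalota et al.\ \cite{JGAJP22} bound the cumulative capacity violation of online tolls. Our goal, low maximum congestion, is less demanding than a prescribed flow, and the $\Omega(m)$ bound does not apply to it. We know of no earlier sublinear upper bound or polynomial lower bound for this goal in general congestion games.

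The exponent $1/3$ that we obtain for $M=1$ also appears in the maximum flow algorithm of Christiano et al.\ \cite{CKMST11} and in reweighted least squares for $\ell_\infty$ regression \cite{EV19}. Those methods change resistances, which are the slopes of the delays, and may return an average of flows. Our operator only adds constants and must make the equilibria themselves good. Our lower bound concerns unknown games and makes no claim about regression with known linear constraints.

Anticipation is an accelerated gradient method \cite{N05}, analyzed in the optimistic form of Wang and Abernethy \cite{WA18}. Shortening a step after seeing its outcome follows Garg and K\"onemann \cite{GK07} and Carmon et al.\ \cite{CHJJS22}. The closest technical work is that of Mart\'inez-Rubio et al.\ \cite{MBGM26} and Loginov et al.\ \cite{L26}, who showed that slowly moving centers give extra acceleration. In particular, Euclidean-smooth convex functions can be minimized on the $\ell_1$ ball at rate $\widetilde O(T^{-3})$; see also \cite{O26}. Our inner loop rests on the same principle and has the same rate when $M=1$. Where those papers use selectors such as Steiner points, we obtain slow movement from the nonnegativity of congestions. Halving is similar in spirit to recursive regularization for making gradients small \cite{A18}. Our lower bound on rounds chains together copies of the example in \cite{KBV10} and reveals them one at a time, as in classical oracle lower bounds \cite{NY83}.

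\subsection*{Outline of Paper}
Section~\ref{section:definitions} describes the model. Section~\ref{section:transformation} presents one halving step. Section~\ref{section:anarchy} iterates it to bound the price of anarchy. Section~\ref{section:lower} contains the two lower bounds.

\section{Definitions}
\label{section:definitions}

Fix an integer $M\ge1$ and a real $K\ge1$. A {\em polynomial game} $G$ consists of the following.
\begin{itemize}
\item A set $R$ of $m\ge4$ resources, and a finite nonempty set of players.
\item For each player, a nonempty set of {\em strategies}, each a nonempty subset of $R$.
\item For each $r\in R$, a {\em delay} $d_r$. It is a polynomial of degree $M$ with nonnegative coefficients, leading coefficient at least $1$, and coefficient sum at most $K$.
\end{itemize}
The case $K=1$, where $d_r(x)=x^M$, is the model of \cite{KBV10}.

A {\em state} assigns a strategy to each player. Its {\em congestion vector} $x\in\mathbb{R}^R$ records the number $x_r$ of players that use $r$, and its social cost is $\|x\|_\infty$. We write $x^*$ for the congestion vector of an optimal state, and $C^*=\|x^*\|_\infty\ge1$.

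{\em Tolls} are a vector $\tau\in\mathbb{R}^R$ with $\tau\ge0$. Under tolls $\tau$, a player with strategy $S$ pays $\sum_{r\in S}(d_r(x_r)+\tau_r)$. A state is a {\em Nash equilibrium} if no player can pay less by changing its own strategy. Every state that minimizes Rosenthal's potential $\sum_r\sum_{j=1}^{x_r}(d_r(j)+\tau_r)$ is a Nash equilibrium \cite{R73}. We call the congestion vector of a Nash equilibrium an {\em equilibrium for $\tau$}, and we set
\[
\PoA(G,\tau)=\max\{\|x\|_\infty/C^* : x\text{ is an equilibrium for }\tau\}.
\]

An {\em operator} knows only $R$, $M$ and $K$. In a {\em round} it posts tolls and receives an arbitrary equilibrium for them. After its last round it returns final tolls. We count rounds, and we allow exact arithmetic between them.

The remaining notions are used in the proofs. Put $p=M+1$ and $q=1+1/M$. Let $P$ be the convex hull of the congestion vectors of all states. For $y\in P$ define
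\[
\Phi_\tau(y)=\sum_{r\in R}\int_0^{y_r}d_r(t)\,dt+\ip{\tau}{y},
\qquad
\gap_\tau(y)=\Phi_\tau(y)-\min_{y'\in P}\Phi_\tau(y').
\]
The function $\Phi_\tau$ is the usual convex potential of the nonatomic version of the game. For a {\em budget} $\beta>0$, let
\[
V(\tau,\beta)=\min_{w\in P}\Big\{\|w\|_\infty+\frac{\gap_\tau(w)}{\beta}\Big\}.
\]
For large $\beta$ this is at most about $C^*$. For small $\beta$ it will bound the social cost of every equilibrium, up to an additive error. The operator's task is therefore to decrease $\beta$ while keeping $V$ almost unchanged. It never has to evaluate $P$, $\Phi_\tau$ or $V$.

Finally, given parameters $B\ge1$ and $\sigma\ge0$, we call tolls {\em moderate} if $\|\tau\|_1\le\sigma mB^M$, and we put
\begin{equation}
E=c\,mB^M,\qquad c=3pK^2M^2(2^MK+\sigma+1)^M.
\label{eq:E}
\end{equation}
The number $B$ is a guess for $C^*$, and $E$ will bound the error caused by the indivisibility of the players.

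\section{Toll Transformation}
\label{section:transformation}

Throughout this section we assume $B\ge C^*$. The result of the section is that the procedure {\sc Halve} (Algorithm~\ref{alg:halve}) transforms tolls that are good for budget $\beta$ into tolls that are almost as good for budget $\beta/2$.

\begin{theorem}
\label{thm:halve}
Let $\tau$ be tolls, and let $\beta,\delta>0$ satisfy $\beta\ge\delta^M$ and $\|\tau\|_1+3\beta/2\le\sigma mB^M$. Put
\[
N=(\beta/\delta^M)^{\frac1{M+2}},\qquad \omega=\delta+NE/\beta .
\]
Then $\textsc{Halve}(\tau,\beta,\delta)$ returns tolls $\tau'\ge\tau$ with $\|\tau'-\tau\|_1=\beta$ and
\[
V(\tau',\beta/2)\le V(\tau,\beta)+10\omega .
\]
It uses at most $2N+1+N\ln m\cdot(6V(\tau,\beta)+16\omega)/\delta$ rounds.
\end{theorem}

{\it Preliminaries}: We first show that an equilibrium nearly minimizes $\Phi_\tau$, and that $\Phi_\tau$ grows quickly away from it.

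\begin{lemma}
\label{lem:growth}
Let $x$ be an equilibrium for moderate tolls $\tau$. Then:
\begin{enumerate}
\item[(a)] $\|x\|_p\le(2^MK+\sigma)\,m^{1/p}B$.
\item[(b)] $\Phi_\tau(y)\ge\Phi_\tau(x)+\frac1{2p}\|y-x\|_\infty^p-E$ for every $y\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any state, with congestion vector $y$. No player gains by switching to its strategy in that state. Summing over the players gives
\begin{equation}
\sum_r(d_r(x_r)+\tau_r)\,x_r\le\sum_r(d_r(x_r+1)+\tau_r)\,y_r .
\label{eq:nash}
\end{equation}
By linearity, \eqref{eq:nash} holds for all $y\in P$. Put $v_r=x_r+1\ge1$. The assumptions on the delays give $d_r(v_r)\le Kv_r^M$ and $d_r(v_r)-d_r(x_r)\le KMv_r^{M-1}$.

(a) Let $a=m^{-1/p}\|x\|_p$. The power mean and triangle inequalities give $\sum_rv_r^M\le m(a+1)^M$. Hence \eqref{eq:nash} with $y=x^*$ implies
\[
a^p\le KB(a+1)^M+\sigma B^p .
\]
If $a\ge B$, the right side is at most $(2^MK+\sigma)Ba^M$. So $a\le(2^MK+\sigma)B$ in all cases. We also obtain
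\begin{equation}
\sum_rv_r^M\le(2^MK+\sigma+1)^M\,mB^M .
\label{eq:moment}
\end{equation}

(b) Put $h_r=|y_r-x_r|$. Each $d_r$ is increasing and satisfies $|d_r(t)-d_r(t')|\ge|t-t'|^M$ for $t,t'\ge0$. Integrating this, and then using \eqref{eq:nash} and $y_r\le v_r+h_r$, we get
\begin{align*}
\Phi_\tau(y)-\Phi_\tau(x)
&\ge\sum_r(d_r(x_r)+\tau_r)(y_r-x_r)+\frac1p\sum_rh_r^p\\
&\ge\sum_r\Big(\frac{h_r^p}{p}-KMv_r^M-KMh_rv_r^{M-1}\Big).
\end{align*}
If $h_r\ge2pKMv_r$, then $KMh_rv_r^{M-1}\le h_r^p/(2p)$. Otherwise $KMh_rv_r^{M-1}\le2pK^2M^2v_r^M$. So each summand is at least $h_r^p/(2p)-3pK^2M^2v_r^M$, and \eqref{eq:moment} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:stable}
Let $x$ be an equilibrium for moderate tolls $\tau$. Then:
\begin{enumerate}
\item[(a)] $\gap_{\tilde\tau}(x)\le E+\|\tilde\tau-\tau\|_1^q$ for all tolls $\tilde\tau$.
\item[(b)] $\|x\|_\infty\le V(\tau,\beta)+E/\beta+\beta^{1/M}$ for all $\beta>0$.
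\item[(c)] $\|x'-x\|_\infty\le(2pE)^{1/p}$ for every equilibrium $x'$ for $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\ge0$, the maximum of $ah-h^p/(2p)$ over $h\ge0$ is attained at $h=(2a)^{1/M}$ and equals $2^{1/M}a^q/q$. Since $2^{1/M}\le q$,
\begin{equation}
ah\le h^p/(2p)+a^q\qquad(a,h\ge0).
\label{eq:young}
\end{equation}

(a) Let $y\in P$ and $h=\|y-x\|_\infty$. Lemma~\ref{lem:growth}(b) gives
\[
\Phi_{\tilde\tau}(x)-\Phi_{\tilde\tau}(y)\le E-h^p/(2p)+\|\tilde\tau-\tau\|_1h.
\]
Now apply \eqref{eq:young}.

(b) Let $w$ attain $V(\tau,\beta)$, and let $h=\|w-x\|_\infty$. By Lemma~\ref{lem:growth}(b), $h^p/(2p)\le\gap_\tau(w)+E$. By \eqref{eq:young}, $\beta h\le\gap_\tau(w)+E+\beta^q$. The claim follows from $\|x\|_\infty\le\|w\|_\infty+h$.

(c) Apply Lemma~\ref{lem:growth}(b) to $x$ with $y=x'$ and to $x'$ with $y=x$, and add the two inequalities.
\end{proof}

We can now describe the procedure. It keeps a weighted sum $s$ of the observed equilibria and turns it into a probability vector $z(s)$ that favors congested resources. The added tolls are proportional to a weighted sum $u$ of these probability vectors. The next term of $u$ is not known when tolls are posted, so line~\ref{line:post} anticipates it by the current $z(s)$. Line~\ref{line:damp} shortens the step whenever this prediction would otherwise be inaccurate.

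\begin{algorithm}
\caption{$\textsc{Halve}(\tau,\beta,\delta)$}
\label{alg:halve}
\begin{algorithmic}[1]
\STATE $N\leftarrow(\beta/\delta^M)^{1/(M+2)}$, \quad $b\leftarrow3\beta/2$, \quad $\eta\leftarrow\ln m/(\delta N)$
\STATE Define $Z(s)=\sum_re^{\eta s_r}$ and $z(s)=(e^{\eta s_r}/Z(s))_{r\in R}$
\STATE $A\leftarrow N$, \quad $s\leftarrow0$, \quad $u\leftarrow0$
\WHILE{$A<3N$}
\STATE Post the tolls $\tau+b\,(u+z(s))/(A+1)$ and observe an equilibrium $x$ \label{line:post}
\STATE Let $\lambda$ be the largest number in $(0,\min\{1,3N-A\}]$ with $Z(s+\lambda x)\le e^{1/(3N)}Z(s)$ \label{line:damp}
\STATE $s\leftarrow s+\lambda x$
\STATE $u\leftarrow u+\lambda z(s)$, \quad $A\leftarrow A+\lambda$
\ENDWHILE
\RETURN $\tau'=\tau+b\,u/(3N)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:halve}]
Write $V=V(\tau,\beta)$, and note that $N\ge1$. At all times $u\ge0$ and $\|u\|_1=A-N\le2N$. So the posted tolls are nonnegative and have norm at most $\|\tau\|_1+b$, which makes them moderate. On termination $A=3N$, and thus $\|\tau'-\tau\|_1=2b/3=\beta$.

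We track the function
\[
F(A,u)=\min_{y\in P}\{A\gap_\tau(y)+b\ip uy\}.
\]
It is concave, being a minimum of linear functions, and $F(N,0)=0$. Substituting a point $y$ that attains $V$ shows that, at all times,
\begin{equation}
F(A,u)\le3N\gap_\tau(y)+2Nb\|y\|_\infty=3N\beta V.
\label{eq:Fupper}
\end{equation}

{\it One round.} Let $A,s,u$ be the values at the start of a round, and put $z=z(s)$ and $z'=z(s+\lambda x)$. Since $x\ge0$, line~\ref{line:damp} ensures that $z'_r\ge e^{-1/(3N)}z_r$ for every $r$. Both vectors have sum $1$, so
\[
\|z'-z\|_1=2\sum_r\max\{z_r-z'_r,0\}\le\frac{2}{3N}.
\]
Consider the corrected tolls $\tilde\tau=\tau+b(u+z')/(A+1)$. Their $\ell_1$ distance from the posted tolls is at most $(b/N)\cdot2/(3N)=\beta/N^2$. As $\beta=N^{M+2}\delta^M$, we have $(\beta/N^2)^q=(N\delta)^{M+1}=\beta\delta/N$. Lemma~\ref{lem:stable}(a) and $A+1\le4N$ now give
\[
(A+1)\gap_{\tilde\tau}(x)\le4N(E+\beta\delta/N)=4\beta\omega .
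\]
The function minimized in $F(A+1,u+z')$ differs from $(A+1)\Phi_{\tilde\tau}$ by a constant. Therefore
\begin{align*}
F(A+1,u+z')&\ge(A+1)\gap_\tau(x)+b\ip{u+z'}{x}-4\beta\omega\\
&\ge F(A,u)+\gap_\tau(x)+b\ip{z'}{x}-4\beta\omega .
\end{align*}
Since $F$ is concave and $0<\lambda\le1$,
\begin{equation}
F(A+\lambda,u+\lambda z')\ge F(A,u)+\lambda\big(\gap_\tau(x)+b\ip{z'}{x}-4\beta\omega\big).
\label{eq:step}
\end{equation}
The function $\ln Z$ is convex and has gradient $\eta z'$ at $s+\lambda x$. Hence
\[
\eta\lambda\ip{z'}{x}\ge\ln Z(s+\lambda x)-\ln Z(s).
\]
Let $x^t$ and $\lambda_t$ be the values in round $t$. We sum \eqref{eq:step} over the rounds played so far, using $Z(0)=m$ and $\sum_t\lambda_t\le2N$. After every round,
\begin{equation}
F(A,u)\ge\sum_t\lambda_t\gap_\tau(x^t)+\frac b\eta\ln\frac{Z(s)}m-8N\beta\omega .
\label{eq:Flower}
\end{equation}

{\it Number of rounds.} Gaps are nonnegative, so \eqref{eq:Fupper} and \eqref{eq:Flower} imply
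\[
\ln\frac{Z(s)}m\le\frac{\ln m}{\delta}\Big(2V+\frac{16}3\omega\Big).
\]
At most $2N$ rounds have $\lambda=1$, and at most one has $\lambda=3N-A$. Every other round raises $\ln Z(s)$ by exactly $1/(3N)$, and no round lowers it. This proves termination and the stated bound on the number of rounds.

{\it The returned tolls.} At the end $\sum_t\lambda_t=2N$, so $w=s/(2N)$ lies in $P$. Put
\[
\varphi=\frac{F(3N,u)}{3N}=\min_{y\in P}\{\gap_\tau(y)+\ip{\tau'-\tau}{y}\}.
\]
By \eqref{eq:Fupper}, $\varphi\le\beta V$. By convexity, $\sum_t\lambda_t\gap_\tau(x^t)\ge2N\gap_\tau(w)$. Also $\eta^{-1}\ln(Z(s)/m)\ge2N\|w\|_\infty-\delta N$. Dividing \eqref{eq:Flower} by $N$ and using $\delta\le\omega$, we get
\begin{equation}
3\varphi\ge2\gap_\tau(w)+3\beta\|w\|_\infty-10\beta\omega .
\label{eq:phi}
\end{equation}
On the other hand,
\[
\gap_{\tau'}(w)=\gap_\tau(w)+\ip{\tau'-\tau}{w}-\varphi\le\gap_\tau(w)+\beta\|w\|_\infty-\varphi .
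\]
Combining this with \eqref{eq:phi},
\begin{align*}
\beta\,V(\tau',\beta/2)&\le\beta\|w\|_\infty+2\gap_{\tau'}(w)\\
&\le2\gap_\tau(w)+3\beta\|w\|_\infty-2\varphi\\
&\le\varphi+10\beta\omega\ \le\ \beta(V+10\omega). \qedhere
\end{align*}
\end{proof}

\section{Price of Anarchy}
\label{section:anarchy}

\subsection{Price of Anarchy with a Known Bound on the Optimum}

We now iterate the transformation. Fix $\sigma>0$. The procedure $\textsc{Tolls}(B,\Delta)$ takes a guess $B\ge1$ and an additive accuracy $\Delta$ such that
\begin{equation}
\Delta\ge4B/\sigma\qquad\text{and}\qquad\Delta^p\ge E,
\label{eq:Delta}
\end{equation}
with $E$ as in \eqref{eq:E}. Let $J$ be the least nonnegative integer with $2^J\ge m(B/\Delta)^p$. Put $\beta_j=2^j\Delta^M$ for $0\le j\le J$. For $1\le j\le J$ put
\[
\mu_j=\min\{j,\,J+1-j\},\qquad\delta_j=\Delta/\mu_j^2 .
\]
The procedure starts from $\tau=0$, sets $\tau\leftarrow\textsc{Halve}(\tau,\beta_j,\delta_j)$ for $j=J,J-1,\dots,1$, and returns $\tau$.

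\begin{theorem}[Known bound on the optimum]
\label{thm:known}
Let $\kappa=K+242$, and assume \eqref{eq:Delta}. Any tolls returned by $\textsc{Tolls}(B,\Delta)$ are moderate. If moreover $B\ge C^*$, then the procedure uses
\[
O\Big(\big(m(B/\Delta)^{M+1}\big)^{\frac1{M+2}}\log m\Big)
\]
rounds, and every equilibrium $x$ for the returned tolls has $\|x\|_\infty\le C^*+\kappa\Delta$. The hidden constant depends only on $M$, $K$ and $\sigma$.
\end{theorem}

\begin{proof}
If $J=0$, the tolls are zero and no round is used. If $J\ge1$, then $2^J\le2m(B/\Delta)^p$, and so
\[
2\beta_J\le4mB^p/\Delta\le\sigma mB^M .
\]
Before the call with index $j$ we have $\|\tau\|_1=2\beta_J-2\beta_j$. Hence every call satisfies the norm condition of Theorem~\ref{thm:halve}, and the returned tolls are moderate. This part does not use $B\ge C^*$. Also $\beta_j\ge\delta_j^M$ for every call.

Now let $B\ge C^*$. Since $\gap_0(x^*)\le\Phi_0(x^*)\le KmB^p$, we start with $V(0,\beta_J)\le C^*+K\Delta$. The parameters of Theorem~\ref{thm:halve} in call $j$ satisfy
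\[
N_j=(2^j\mu_j^{2M})^{\frac1{M+2}}\le2^{\frac j{M+2}}\mu_j^2,
\qquad
\omega_j\le\big(\mu_j^{-2}+j^22^{-2j/3}\big)\Delta .
\]
We have $\sum_j\mu_j^{-2}\le\pi^2/3<3.3$ and $\sum_{j\ge1}j^22^{-2j/3}<20.3$. Thus $\sum_j\omega_j\le24\Delta$. By Theorem~\ref{thm:halve}, the value of $V$ at the current tolls and the current budget never exceeds $C^*+(K+240)\Delta$. At the end the budget is $\beta_0=\Delta^M$, and Lemma~\ref{lem:stable}(b) gives
\[
\|x\|_\infty\le C^*+(K+240)\Delta+E/\Delta^M+\Delta\le C^*+\kappa\Delta .
\]

Since $C^*\le B\le\sigma\Delta/4$, both $V$ and $\omega_j$ are $O(\Delta)$ throughout. So call $j$ uses
\[
O(N_j\mu_j^2\log m)=O\big(2^{\frac j{M+2}}(J+1-j)^4\log m\big)
\]
rounds. The sum over $j$ is $O(2^{J/(M+2)}\log m)$, as claimed.
\end{proof}

\subsection{Price of Anarchy for Arbitrary Games}

It remains to find $B$. The operator can test a guess only against the one equilibrium that it observes. Lemma~\ref{lem:stable}(c) shows that this is enough.

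\begin{theorem}[Arbitrary polynomial games]
\label{thm:main}
Fix $M$, $K$ and $\eps\in(0,1]$. For every $\rho$ with $1+\eps\le\rho\le m^{1/(M+1)}$, there is a deterministic operator that, on every polynomial game $G$, uses
\[
O\left(\Big(\frac m{\rho^{M+1}}\Big)^{\frac1{M+2}}\log m\,\log\log m\right)
\]
rounds and returns tolls $\tau$ with $\|\tau\|_1=O(m(C^*)^M)$ and
\[
\PoA(G,\tau)\le\rho+O\left((m/C^*)^{\frac1{M+1}}\right).
\]
The hidden constants depend only on $M$, $K$ and $\eps$.
\end{theorem}

\begin{proof}
Set $\sigma=16\kappa/\eps$, let $c$ be as in \eqref{eq:E}, and for $B\ge1$ define
\[
\Delta(B)=\frac{\eps\rho}{4\kappa}\,B+(c\,mB^M)^{1/p}.
\]
This satisfies \eqref{eq:Delta}, and $m(B/\Delta(B))^p=O(m/\rho^p)$.

To {\em test} a guess $B$, run $\textsc{Tolls}(B,\Delta(B))$, and abort if it exceeds the round bound of Theorem~\ref{thm:known}. If it returns tolls, post them and observe an equilibrium $x$. The test {\em passes} if it was not aborted and $\|x\|_\infty\le B+\kappa\Delta(B)$. By Theorem~\ref{thm:known}, a test can fail only if $B<C^*$.

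The operator first posts zero tolls and observes a social cost $C_0$. Lemma~\ref{lem:growth}(a), with parameters $B=C^*$ and $\sigma=0$, gives $C^*\le C_0\le2^MKm^{1/p}C^*$. Let $I=O(\log m)$ be the least integer with $(1+\eps/3)^I\ge2^MKm^{1/p}$, and put
\[
B_i=\max\{1,(1+\eps/3)^{-i}C_0\},\qquad0\le i\le I.
\]
The test of $B_0$ passes, and $B_I\le C^*$. Run a binary search that keeps one index that has passed and a larger index that has failed, treating $I+1$ as failed. After $O(\log\log m)$ tests it finds an index $i$ that has passed, such that either $i=I$ or $i+1$ has failed. In both cases $B_i\le(1+\eps/3)C^*$. The operator returns the tolls $\tau$ from the test of $B_i$. The total number of rounds is as claimed.

For $\eps\le1$ we have $\frac1{1+\eps}+\frac\eps4\le\frac1{1+\eps/3}$, and hence $(1+\eps\rho/4)(1+\eps/3)\le\rho$. So the equilibrium $x$ observed at the end of that test satisfies
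\[
\|x\|_\infty\le(1+\eps\rho/4)B_i+\kappa(c\,mB_i^M)^{1/p}\le\rho\,C^*+O\big((m(C^*)^M)^{1/p}\big).
\]
By the first part of Theorem~\ref{thm:known}, $\|\tau\|_1\le\sigma mB_i^M\le\sigma m(2C^*)^M$. We may therefore apply Lemma~\ref{lem:stable}(c) with $B=2C^*$. It shows that every equilibrium for $\tau$ is within $O((m(C^*)^M)^{1/p})$ of $x$ in each coordinate. Dividing by $C^*$ completes the proof.
\end{proof}

If $C^*$ is at least a sufficiently large constant times $m$, we can apply the theorem with $\eps/2$ and $\rho-\eps/2$ in place of $\eps$ and $\rho$. This gives $\PoA(G,\tau)\le\rho$.

\begin{remark}
For Wardrop equilibria of nonatomic games, inequality \eqref{eq:nash} holds with $d_r(x_r)$ in place of $d_r(x_r+1)$, so Lemma~\ref{lem:growth}(b) holds with $E=0$. For such games with $C^*\ge1$, the same proof with $c=0$ gives $\PoA\le\rho$ with no further condition on the traffic.
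\end{remark}

\section{Lower Bounds}
\label{section:lower}

\subsection{Lower Bound on the Number of Rounds}

Here we give the operator more power. A {\em strong operator} chooses, in each round and for its final answer, the entire cost function $f_r$ of every resource. We require only that $f_r$ be a nonzero polynomial of degree at most $M$ with nonnegative coefficients. Tolls are the special case $f_r(x)=x^M+\tau_r$. In each round the operator receives the lexicographically smallest equilibrium, for a fixed order on $R$.

\begin{theorem}
\label{thm:rounds}
Let $T\ge0$ and $k\ge1$ be integers, let $\rho\ge1$, and suppose that
\[
m\ge\gamma\,\rho^{M+1}(T+1)^{M+2},\qquad\text{where }\gamma=36\cdot3^{M+1}\cdot40^{M+2}.
\]
For every randomized strong operator that uses at most $T$ rounds, there is a game with $m$ resources, delays $x^M$ and $k\le C^*\le2k$ that has the following property. With probability at least $9/10$, every equilibrium for the operator's final answer has social cost greater than $\rho\,C^*$.
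\end{theorem}

\begin{proof}
{\it The game.} Put $H=40(T+1)$, $W=\lceil2\rho H\rceil$ and $\ell=36(W+1)^M$. We build a directed graph with {\em stages} $1,\dots,H$ between nodes $v_1,\dots,v_{H+1}$. Stage $h$ consists of:
\begin{itemize}
\item a {\em shortcut} $r_h$, which is a single edge from $v_h$ to $v_{H+1}$;
\item $W$ internally disjoint {\em lanes}, each a path of $\ell$ edges from $v_h$ to $v_{h+1}$.
\end{itemize}
The edges are resources. Since $W+1\le3\rho H$, their number is $H(W\ell+1)\le36H(W+1)^{M+1}\le m$. We add spare resources to reach exactly $m$.

Every resource has $k$ {\em resident} players, whose only strategy is that resource. There are also $Wk$ {\em through} players, whose strategies are the paths from $v_1$ to $v_{H+1}$. Sending $k$ through players along every lane shows that $k\le C^*\le2k$. Finally, we assign the names in $R$ to the $m$ resources by a uniformly random bijection.

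{\it Blocking stages.} Given cost functions, put $a_r=f_r(k)>0$. Say that stage $h$ {\em blocks} if each of its lanes $L$ satisfies
\[
\sum_{r\in L}a_r>(W+1)^Ma_{r_h}.
\]
In every state, lane $L$ costs at least the left side. The shortcut costs at most $f_{r_h}((W+1)k)$, which is at most the right side. So if stage $h$ blocks, any path that uses one of its lanes is strictly dominated by the path that agrees with it up to $v_h$ and then takes $r_h$.

Deleting these dominated paths does not change the set of Nash equilibria. This has two consequences. First, in every Nash equilibrium all through players use shortcuts. Second, the set of equilibria is determined by the cost functions and the names in stages $1,\dots,h$, because all other resources have congestion exactly $k$.

{\it A new stage blocks with probability at least $1/4$.} Fix the names in the stages before $h$, and fix any cost functions. Let $U$ be the set of remaining names, sorted by $a_r$. Call the first $\lceil|U|/2\rceil$ of them {\em cheap} and the others {\em expensive}. At least a third of $U$ is expensive.

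The shortcut $r_h$ is cheap with probability at least $1/2$. The number of expensive resources on a given lane of stage $h$ is hypergeometric, with mean at least $\ell/3$ and variance at most $\ell/4$. By Chebyshev's inequality, it is at most $\ell/6$ with probability at most $9/\ell\le1/(4W)$. So with probability at least $1/4$, the shortcut is cheap and each of the $W$ lanes has more than $\ell/6>(W+1)^M$ expensive resources. In that case the stage blocks.

{\it The interaction.} Fix the operator's random choices. We may assume that it makes exactly $T+1$ choices of cost functions, the last being its final answer. For each choice in turn, we expose the names in new stages, in order, until a newly exposed stage blocks for that choice. We {\em fail} if we need a new stage and none is left.

As long as we have not failed, everything the operator has observed is determined by the exposed names, and so is its current choice. The unexposed names are therefore still uniformly distributed. Thus each new stage blocks for the current choice with conditional probability at least $1/4$. This happens at most $T+1$ times, so the expected number of exposed stages is at most $4(T+1)=H/10$. Failure requires exposing all $H$ stages. By Markov's inequality, it has probability at most $1/10$.

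If we do not fail, some stage blocks for the final answer. In every Nash equilibrium the $Wk$ through players then share at most $H$ shortcuts, and one shortcut has congestion at least
\[
k+Wk/H>2\rho k\ge\rho\,C^*.
\]
This holds with probability at least $9/10$ over the bijection, for each value of the operator's random choices. By averaging, some fixed bijection has the stated property.
\end{proof}

The integer $k$ is arbitrary, so the bound applies however heavy the traffic is.

\begin{remark}
Parallel experiments help little. Suppose the operator may try $n$ choices of cost functions in each round. We then expose stages until each of the $n$ choices has a blocking stage. The expected number of stages per round is at most $\sum_{j\ge0}\min\{1,n(3/4)^j\}=O(\log 2n)$. So Theorem~\ref{thm:rounds} holds with $T+1$ replaced by $O((T+1)\log 2n)$.
\end{remark}

\subsection{Lower Bound on the Traffic}

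The second term in Theorem~\ref{thm:main} becomes small only when $C^*$ is large compared with $m$. We show that this threshold is inherent in atomic games, whatever the operator knows.

\begin{theorem}
\label{thm:light}
For all integers $k\ge1$ and $m\ge3\cdot6^{M+1}k+6$, there is a game $G$ with $m$ resources, delays $x^M$ and $C^*=4k$, such that $\PoA(G,\tau)\ge9/8$ for all tolls $\tau$.
\end{theorem}

\begin{proof}
Indices are taken modulo $3$. There are three disjoint {\em blocks} $Q_0,Q_1,Q_2$, each with $L=6^{M+1}k$ resources. There are also six {\em private} resources $r_i,r'_i$, each with $2k$ resident players. Any further resources are unused. {\em Group} $i$ consists of $4k$ players:
\begin{itemize}
\item $2k$ players of type I, with strategies $Q_i\cup\{r_i\}$ and $Q_{i+1}\cup\{r'_i\}$;
\item $2k$ players of type II, with strategies $Q_{i+1}\cup\{r_i\}$ and $Q_i\cup\{r'_i\}$.
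\end{itemize}
Let $a_i$ and $b_i$ be the numbers of players of types I and II that use $r_i$, and let $t_i=a_i-b_i$. The congestions of $r_i$, of $r'_i$ and of the resources in $Q_i$ are, respectively,
\[
2k+a_i+b_i,\qquad6k-a_i-b_i,\qquad n_i=4k+t_i-t_{i-1}.
\]
The $n_i$ sum to $12k$, and $a_i=b_i=k$ makes all these congestions $4k$. Hence $C^*=4k$.

Fix tolls, and take a state that minimizes Rosenthal's potential. If its social cost is at least $9k/2$, we are done. Otherwise $3k<n_i<9k/2$, so $|n_i-4k|\le k-1$. Also $|a_i+b_i-2k|<k/2$.

Adding one integer to all the $a_i$ and subtracting it from all the $b_i$ changes no congestion. Choose this integer so that $t_0\in\{0,1\}$. Then $|t_i|\le k$ for all $i$, and consequently $0<a_i,b_i<2k$. So the new numbers describe a state $S$ in which every strategy is used. It also minimizes the potential, and is therefore a Nash equilibrium.

Moving one player of each type from $r_i$ to $r'_i$, or in the opposite direction, leaves the block congestions unchanged. A private resource never has congestion above $6k$. Since neither move lowers the potential, $|\tau_{r_i}-\tau_{r'_i}|\le(6k)^M$. Thus, in any state, a player that switches strategy changes its payment for private resources by at most $D=2(6k)^M$.

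Let $\pi_i=Ln_i^M+\sum_{r\in Q_i}\tau_r$ be the cost of block $Q_i$ in $S$, and let $\pi_i^+$ be its cost with one more player. Then
\[
\pi_i^+-\pi_i\ge Lk^{M-1}=3D .
\]
For any two distinct blocks, some player uses the first and could switch to the second. As $S$ is a Nash equilibrium, it follows that $\pi_j^+\ge\pi-D$ for all $j$, where $\pi=\max_i\pi_i$.

If $\pi_j\le\pi-2D$, the interval $[\pi_j,\pi_j^+]$ contains $[\pi-2D,\pi-D]$. Otherwise it contains $[\pi,\pi+D]$. Two of the three blocks fall in the same case, and we can write them as $Q_i$ and $Q_{i+1}$. Then
\begin{equation}
\pi_{i+1}^+-\pi_i\ge D\qquad\text{and}\qquad\pi_i^+-\pi_{i+1}\ge D .
\label{eq:locked}
\end{equation}

Now increase $a_i$ and $b_i$ by the same amount, until one of them equals $2k$. Only the congestions of $r_i$ and $r'_i$ change, so the players of the other groups still have no improving move. By \eqref{eq:locked}, a player of group $i$ that switches loses at least $D$ on its block, and it gains at most $D$ on its private resource. The new state is therefore a Nash equilibrium. In it, $r_i$ has congestion $6k-|t_i|\ge5k>\frac98C^*$.
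\end{proof}

\section{Conclusions}

In heavy traffic, an operator that sees only equilibrium congestions can make a polynomial bottleneck game nearly optimal in $\widetilde O(m^{1/(M+2)})$ rounds of tolls. When the strategy sets are unknown, this exponent cannot be improved, even by randomization or by load-dependent polynomial charges of degree at most $M$ with nonnegative coefficients.

Three questions remain open. First, our two bounds on the number of rounds differ by a factor of $\log m\log\log m$. Second, when $C^*$ is much smaller than $m$, we do not know whether the term $(m/C^*)^{1/(M+1)}$ has the right exponent, since Theorem~\ref{thm:light} gives only a constant loss. Third, Theorem~\ref{thm:rounds} hides from the operator how resources combine into strategies. Fewer rounds may suffice when the network is known, all paths are allowed, and only the demands are hidden.

\end{document}
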